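# Newton Temporal Difference Learning Can Need Its Samples in Order

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether Newton TD behaves alike on a trajectory and on independent transitions with the same stationary law. For finite chains and polynomial two-timescale step-sizes, we show that it need not. On a trajectory, a half-step variant with a positive definite initial matrix converges in every moment on every problem, without projection or truncation. Newton TD itself does so, for generic such matrices, when the features on every cycle span the parameter space. On independent transitions, both can have every moment of positive order grow like a power of $t!$, from almost every initialization. For rational, nondegenerate problems and a generic warm start, a determinant sign test decides exactly when Newton TD fails in this way.

## 1. Newton TD Algorithms and the Order of Samples

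Yao et al. (2009) classify preconditioned TD algorithms by whether the preconditioner acts on an averaged residual or on the TD update. For their Newton TD (NTD) algorithm, which is of the second kind, they give an almost sure convergence theorem. This paper studies the moments of its error. These turn out to depend on the order in which the transitions arrive.

Consider an irreducible aperiodic Markov chain on $N$ states, a discount $\gamma\in(0,1)$, and features $\phi(i)$ that span $\mathbb R^n$. Let $\mathcal E$ be the set of possible transitions and $\mu$ their stationary law. A transition $e=(i,j)$ has a reward $r_e$ and vectors $\phi_e=\phi(i)$ and $\psi_e=\phi(i)-\gamma\phi(j)$. For $q\in\mathbb R^{\mathcal E}$, put
$$B(q)=\sum_e q_e\phi_e\psi_e^T,\qquad \Delta(q)=\det B(q).$$
The matrix $B=B(\mu)$, often written $-A$, is positive definite in the sense that $x^TBx>0$ for $x\ne0$ (Tsitsiklis & Van Roy, 1997). The TD solution is $\theta^*=B^{-1}b$, where $b=\sum_e\mu_er_e\phi_e$.

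The samples $e_0,e_1,\dots$ are either the successive transitions of a *trajectory* or *independent* draws from $\mu$. Write $\phi_t,\psi_t,r_t$ for the data of $e_t$, and let $\delta_t=r_t-\psi_t^T\theta_t$. The algorithms are
$$\theta_{t+1}=\theta_t+\alpha_tP_t^{-1}\phi_t\delta_t,\qquad B_{t+1}=(1-\beta_t)B_t+\beta_t\phi_t\psi_t^T. \tag{1}$$
NTD takes $P_t=B_t$. The Zap algorithm (Devraj & Meyn, 2017) takes $P_t=B_{t+1}$. We also consider *half-step NTD* (HNTD), which takes
$$P_t=(1-\beta_t)B_t+\beta_t\phi_t\phi_t^T.$$
Dropping the last successor feature is an idea from pathwise LSTD (Lazaric et al., 2010). On a trajectory this $P_t$ has a rank-one recursion, so a step still costs $O(n^2)$. Table 1 lists our results.

*Table 1.* Moments of the error, for the step-sizes and initializations specified in the theorems. "Stable" is defined in Section 2 and "resonant" in Section 3.

| Alg | Place | Trajectory | Independent, resonant problem |
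|---|---|---|---|
| HNTD | TD update | stable | all diverge factorially |
| NTD, Zap | TD update | stable if every cycle spans | all diverge factorially |
| Recursion (12) | Residual | orders $p<1$ converge | orders $p<1$ converge |

For ordinary TD, the known rates under the two sampling schemes differ essentially by a mixing factor, and independent sampling is the easier case (see Kobeissi & Berthier, 2026). Devraj and Meyn (2017) identify the optimal asymptotic covariance for Zap, and they assume a projection of the inverse in their Q-learning version. Godichon-Baggioni and Tarrago (2023) obtain mean-square rates for stochastic Newton methods whose gains are symmetric and have controlled eigenvalues. Moments of linear stochastic approximation are known to fail at high orders under a constant step-size (Srikant & Ying, 2019), and at order two on an infinite state space (Borkar et al., 2021). Our failures occur at every order, on finite chains with decreasing step-sizes, and they can be caused by independence alone.

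## 2. Newton TD on a Trajectory

We use two assumptions.

**(A1)** $\alpha_t=(t+t_0)^{-a}$ and $\beta_t=(t+t_0)^{-\rho}$, where $\frac12<\rho<a\le1$ and $t_0\ge2$.

**(A2)** Along every finite sequence of transitions, $P_t$ and $P_t-\alpha_t\phi_t\psi_t^T$ are invertible.

The exponents in (A1) are exactly those allowed by Yao et al. (2009). (A2) consists of countably many conditions of the form $\det(B_0+M)\neq0$. It therefore holds for almost every $B_0$, and for $B_0=\epsilon I$ with all but countably many $\epsilon$.

Norms are Euclidean, and $\|\cdot\|_p$ is the $L^p$ norm. The positive constants $c,C$ are deterministic and may change from line to line. Define
$$Z_t=\prod_{s<t}(1-\beta_s)^{-1},\qquad w_t=Z_{t+1}-Z_t=\beta_tZ_{t+1},\qquad W_t=\sum_{s<t}w_s\mathbf 1_{e_s},$$
where $\mathbf 1_e$ is a coordinate vector of $\mathbb R^{\mathcal E}$. Then $Z_tB_t=B_0+B(W_t)$ and $\log Z_t\asymp t^{1-\rho}$. The weights $w_t$ are nondecreasing, because $\beta_{t+1}^{-1}-\beta_t^{-1}\le1$. From $w_{t+1}/w_t=1+\beta_t-\rho/(t+t_0)+O(\beta_t^2)$ we get
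$$w_{t+1}-w_t\sim\beta_t^2Z_t,\qquad w_{t+2}-2w_{t+1}+w_t=O(\beta_t^3Z_t). \tag{2}$$

Let $z_t=\theta_t-\theta^*$. Let $\Gamma$ be the limiting covariance of $t^{-1/2}\sum_{s<t}\phi_s(r_s-\psi_s^T\theta^*)$ under the sampling scheme in use. We call an algorithm *stable* if
$$E\|z_t\|^p=O(\alpha_t^{p/2})\ \text{ for all }p>0,\qquad \alpha_t^{-1}E[z_tz_t^T]\to\kappa B^{-1}\Gamma B^{-T},$$
where $\kappa=1$ if $a=1$ and $\kappa=\frac12$ otherwise. For $a=1$ the limit is the optimal covariance of Devraj and Meyn (2017).

Fix $\epsilon_0>0$ such that every $X$ with $\|X-B\|\le\epsilon_0$ is invertible and satisfies $\|I-X^{-1}B\|\le\frac1{10}$. Let $\Omega_t=\{\|B_t-B\|\le\epsilon_0\}$. The following lemma reduces stability to a crude bound that holds on every path.

**Lemma 1.** *Assume (A1) and either sampling scheme. In (1), let $P_t$ be any invertible matrix determined by $e_0,\dots,e_t$, with $\|P_t-B_t\|\le C\beta_t$ on $\Omega_t$. If $\|\theta_t\|\le CZ_t^C$ on every possible sample path, then the algorithm is stable.*

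*Proof.* We use the Poisson equation method (Benveniste et al., 1990). In both schemes $(e_t)$ is a finite ergodic chain, with kernel $Q$ say. A function $h$ of zero $\mu$-mean equals $\hat h-Q\hat h$, where $\hat h=\sum_{j\ge0}Q^jh$. Hence
$$h(e_t)=[\hat h(e_t)-Q\hat h(e_{t-1})]+[Q\hat h(e_{t-1})-Q\hat h(e_t)], \tag{3}$$
and the first bracket is a martingale difference. The weights $w_s/Z_t$, $s<t$, are nondecreasing, are at most $\beta_{t-1}$, and sum to at most one. Summation by parts and Azuma's inequality give, for each $\epsilon>0$,
$$\Pr(\|B_t-B\|>\epsilon)\le Ce^{-ct^\rho}. \tag{4}$$

Retract $B_t$ radially onto the ball of radius $\epsilon_0$ about $B$, and let $K_t$ be the inverse of the result. Then $K_t$ is bounded and determined by $e_0,\dots,e_{t-1}$. Also $\|K_{t+1}-K_t\|\le C\beta_t$, and $K_t\to B^{-1}$ in every $L^p$.

Fix $p\ge2$ and let $u_t=\|z_t\|_p$. The function $h(e,z)=\phi_e(r_e-\psi_e^T(\theta^*+z))+Bz$ is affine in $z$ and has zero $\mu$-mean. We have
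$$z_{t+1}=z_t+\alpha_tK_t\big(h(e_t,z_t)-Bz_t\big)+\alpha_tR_t,\qquad \|R_t\|_p\le C\beta_t(1+u_t).$$
Indeed, on $\Omega_t$ we have $P_t^{-1}=K_t+O(\beta_t)$. The complement of $\Omega_t$ contributes at most $Ct\exp(Ct^{1-\rho}-ct^\rho/p)$ to $\|R_t\|_p$, and this is $O(\beta_t)$ because $\rho>\frac12$.

Put $\xi_t=\hat h(e_t,z_t)-Q\hat h(e_{t-1},z_t)$ and $y_t=z_t+\alpha_tK_tQ\hat h(e_{t-1},z_t)$. Apply (3), using $\|z_{t+1}-z_t\|_p\le C\alpha_t(1+u_t)$ and $\|\alpha_{t+1}K_{t+1}-\alpha_tK_t\|\le C\alpha_t\beta_t$. This gives
$$y_{t+1}=(1-\alpha_t)y_t+\alpha_t\big[K_t\xi_t+(I-K_tB)z_t+R'_t\big], \tag{5}$$
where $R'_t$ obeys the same bound as $R_t$.

Let $\Lambda_{s,t}=\alpha_s\prod_{s<j<t}(1-\alpha_j)$. For large $t$, (A1) gives
$$\sum_{s<t}\Lambda_{s,t}\sqrt{\alpha_s}\le3\sqrt{\alpha_t},\qquad \sum_{s<t}\Lambda_{s,t}^2\sim\kappa\alpha_t,\qquad \prod_{j<t}(1-\alpha_j)=o(\sqrt{\alpha_t}),\qquad \beta_t=o(\sqrt{\alpha_t}).$$
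Unroll (5) from a large time $T$, and let $M=\max_{T\le s<t}u_s/\sqrt{\alpha_s}$. Burkholder's inequality yields
$$\|y_t\|_p/\sqrt{\alpha_t}\le C_T+\big(\tfrac3{10}+C\sqrt{\alpha_T}+C\beta_T\big)M.$$
Since $u_t\le\|y_t\|_p+C\alpha_t(1+u_t)$, a large enough $T$ gives $u_t/\sqrt{\alpha_t}\le C'_T+M/2$. By induction, $u_t=O(\sqrt{\alpha_t})$.

Hölder's inequality now shows that $(I-K_tB)z_t+R'_t$ is $o(\sqrt{\alpha_t})$ in $L^2$. Thus $z_t=\sum_{1\le s<t}\Lambda_{s,t}K_s\xi_s+o(\sqrt{\alpha_t})$ in $L^2$. The summands are orthogonal, and $E[K_s\xi_s\xi_s^TK_s^T]\to B^{-1}\Gamma B^{-T}$. The covariance limit follows. $\square$

**Corollary 1.** *Under (A1)-(A2), NTD, Zap and HNTD converge to $\theta^*$ almost surely, for either sampling scheme.*

*Proof.* For a large $T$, replace $P_t$ by $K_t^{-1}$ whenever $t\ge T$ and $\Omega_t$ fails. The gains are then bounded, so $\|\theta_t\|\le C\exp(C\sum_{s<t}\beta_s)\le CZ_t^C$. By Lemma 1 and the Borel–Cantelli lemma, each modified recursion converges almost surely. By (4), the original recursion almost surely coincides with one of them. $\square$

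**Theorem 1** (Stability on a trajectory)**.** *Assume (A1), trajectory sampling, and a positive definite $B_0$.*

*(i) HNTD is well defined and stable on every problem.*

*(ii) If the features on each directed cycle of the chain span $\mathbb R^n$, then NTD and Zap are stable under (A2).*

*Proof.* (i) Let $V_{-1}=(B_0+B_0^T)/2$ and $V_t=V_{t-1}+w_t\phi_t\phi_t^T$, and write $\|x\|_V^2=x^TVx$. On a trajectory, $\psi_s=\phi_s-\gamma\phi_{s+1}$. With $f_s=x^T\phi_s$, we obtain
$$Z_{t+1}\,x^TP_tx=\|x\|_{V_t}^2-\gamma\sum_{s<t}w_sf_sf_{s+1}\ge(1-\gamma)\|x\|^2_{V_t}, \tag{6}$$
because $2w_sf_sf_{s+1}\le w_sf_s^2+w_{s+1}f_{s+1}^2$. So $P_t$ is invertible. Taking $x=P_t^{-1}\phi_t$ and using $\alpha_tZ_{t+1}\le w_t$, we get
$$\|\theta_{t+1}-\theta_t\|_{V_t}\le(1-\gamma)^{-1}w_t\|\phi_t\|_{V_t^{-1}}|\delta_t|.$$

Let $\ell_t=w_t\phi_t^TV_{t-1}^{-1}\phi_t$. Then $V_t\preceq(1+\ell_t)V_{t-1}$ and $w_t\|\phi_t\|^2_{V_t^{-1}}\le\min(1,\ell_t)$. Also
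$$\sqrt{w_t}\,|\delta_t|\le C\sqrt{w_t}+\big(\sqrt{\ell_t}+\sqrt{\ell_{t+1}}\big)\|\theta_t\|_{V_t}.$$
Together these give
$$\|\theta_{t+1}\|_{V_{t+1}}\le\sqrt{1+\ell_{t+1}}\,\Big[(1+C\ell_t+C\ell_{t+1})\|\theta_t\|_{V_t}+C\sqrt{w_t}\Big].$$
For $C\geq1$ we have $1+C\ell_t+C\ell_{t+1}\le(1+\ell_t)^C(1+\ell_{t+1})^C$. As in least-squares theory (Lai & Wei, 1982), the factors telescope:
$$\prod_{s\le t}(1+\ell_s)=\det V_t/\det V_{-1}\le CZ_{t+1}^n.$$
Hence $\|\theta_t\|\le CZ_t^C$ on every trajectory, and Lemma 1 applies.

(ii) Any $N+1$ consecutive states contain a cycle, and their weights are comparable. Summing over such blocks gives $V_t\succeq cZ_{t+1}I$. By (6), the HNTD matrix has a uniformly bounded inverse. The other two preconditioners differ from it by $O(\beta_t)$, so their inverses are uniformly bounded after a deterministic time. Before that time there are finitely many paths, and (A2) applies. Thus the gains are bounded, $\|\theta_t\|\le CZ_t^C$, and Lemma 1 completes the proof. $\square$

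## 3. Newton TD on Independent Transitions

Inequality (6) uses the fact that each sample ends where the next begins. Independent samples can spell any word over the alphabet $\mathcal E$, and some words keep $B_t$ almost singular.

Call a problem *resonant* if there are $q\in(0,\infty)^{\mathcal E}$ and a probability vector $k$ with rational entries such that
$$\Delta(q+\tau k)=0\ \text{ for all }\tau,\qquad \partial_e\Delta(q)\ne0\ \text{ whenever }k_e>0. \tag{7}$$
Section 4 gives two large classes of such problems. Along a ray of this kind we can return the determinant to $O(\beta_t^2)$ once every bounded number of steps. Each return expands volume by a factor of order at least $\alpha_t/\beta_t^2$, and (A1) forces this ratio to diverge.

To reach the ray accurately we need the following lemma. Write $|U|$ for the sum of the coordinates of $U$.

**Lemma 2.** *Let $(v_s)$ be a finite sequence with $v_s\asymp\beta$ and $v_{s+1}-v_s\asymp\beta^2$. Let $U\in\mathbb R^{\mathcal E}$ satisfy $U_e\asymp1$ for all $e$ and $|U|=\sum_sv_s$. For small $\beta$ there is a word $(e_s)$ with $\sum_sv_s\mathbf 1_{e_s}=U+O(\beta^2)$, whose partial sums stay within $O(\beta^{1/4})$ of the segment $[0,U]$.*

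*Proof.* Fix a letter $o$ and let $M=\lceil\beta^{-3/4}\rceil$. At the end of the sequence, reserve a window of $2M$ consecutive places for each $e\ne o$. Call its total weight $2R_e$, so that $R_e=O(\beta^{1/4})$. Put $U'=U-\sum_{e\ne o}R_e(\mathbf 1_e+\mathbf 1_o)$.

Before the windows, always play a letter $e$ that has received at most the fraction $U'_e/|U'|$ of the weight so far. No letter then exceeds its share by more than $O(\beta)$. The deviations sum to zero, so all of them are $O(\beta)$. Each $e\ne o$ therefore needs a further weight $R_e+O(\beta)$.

In its window, the order $e^Mo^M$ gives $e$ at most $R_e-cM^2\beta^2$, and the order $o^Me^M$ gives it at least $R_e+cM^2\beta^2$. Since $M^2\beta^2\ge\beta^{1/2}$, the required weight lies between these values. Adjacent swaps lead from one order to the other in increments of $O(\beta^2)$, so some order is accurate to $O(\beta^2)$. The weight of $o$ is then accurate too, because the total is fixed. $\square$

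**Theorem 2** (Factorial divergence)**.** *Assume (A1)-(A2), independent sampling, and a resonant problem. For each of NTD, Zap and HNTD there is $c>0$ such that, for almost every $\theta_0$ and every $p>0$,*
$$E\|\theta_t-\theta^*\|^p\ge(t!)^{cp}\quad\text{for all large }t. \tag{8}$$

*Proof.* Along a fixed word, $\theta_t$ is an affine function of $\theta_0$. Its linear part $M_t$ has determinant $\prod_{s<t}J_s$, where $J_s=1-\alpha_s\psi_s^TP_s^{-1}\phi_s$. We construct one infinite word for which $|\det M_t|\ge(t!)^c$ for large $t$.

*Epochs.* An epoch starts at a large time $T$ and ends at the first $T'$ with $Z_{T'}-1\ge2(Z_T-1)$. Within it, set
$$\beta=\beta_T,\qquad\lambda=(Z_T-1)/|q|,\qquad x_t=W_t/\lambda,\qquad v_t=w_t/\lambda,\qquad v'_t=v_{t+1}-v_t.$$
Then $x_{t+1}=x_t+v_t\mathbf 1_{e_t}$ and $|x_T|=|q|$. By (2),
$$T'-T\asymp\beta^{-1},\qquad v_t\asymp\beta,\qquad v'_t\asymp\beta^2,\qquad v'_{t+1}-v'_t=O(\beta^3). \tag{9}$$
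These estimates are uniform as $q$ moves along a bounded part of the ray.

Let $\chi_e$ be $0$, $\psi_e$ or $\phi_e$ for NTD, Zap or HNTD respectively. Then $P_t$ is a multiple of $B_0/\lambda+B(x_t)+v_t\phi_t\chi_{e_t}^T$, by a factor of order one, and $B_0/\lambda=O(\beta^3)$. Put $H_e(x)=\chi_e^T\operatorname{adj}(B(x))\phi_e$. We use the identities
$$\det(X+\phi\chi^T)=\det X+\chi^T\operatorname{adj}(X)\phi,\qquad\operatorname{adj}(X+\phi\chi^T)\phi=\operatorname{adj}(X)\phi.$$
They give, with $\hat\alpha_t\asymp\alpha_T$,
$$J_t=1-\hat\alpha_t\,\frac{\partial_{e_t}\Delta(x_t)+O(\beta^3)}{F_t+O(\beta^3)},\qquad F_t=\Delta(x_t)+v_tH_{e_t}(x_t).$$
Call step $t$ *neutral* if $|F_t|\ge c\beta$. Then $J_t=1+o(1)$, since $\alpha_T=o(\beta)$. Call it *expanding* if $F_t=O(\beta^2)$ and $|\partial_{e_t}\Delta(x_t)|\ge c$. Then $|J_t|\ge cT^{2\rho-a}$. We shall make every step neutral or expanding, with a fixed fraction expanding.

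*Blocks and constants.* By (7), $k^T\nabla\Delta(q)=0$. So the support of $k$ contains letters $e,f$ with $\partial_e\Delta(q)>0>\partial_f\Delta(q)$. Put $d=\mathbf 1_e-\mathbf 1_f$ and $q(\tau)=q+\tau k$. Choose an interval $[0,\tau_1]$ on which $\partial_i\Delta(q(\tau))\ne0$ for all $i$ in the support of $k$. On it define, for $g\in\{e,f\}$, the smooth function
$$y_g(\tau)=-H_g(q(\tau))\big/d^T\nabla\Delta(q(\tau)).$$

Let $D$ be a positive integer with $Dk$ integral, and let $m$ be even. Choose a word $\omega_g$ that begins with $g$ and has letter counts $mDk-\frac m2(\mathbf 1_e+\mathbf 1_f)$. Let $\bar\omega_g$ be its reversal. The two *$g$-blocks* are
$$\omega_g\,e^mf^m\,\bar\omega_g\qquad\text{and}\qquad\omega_g\,f^me^m\,\bar\omega_g.$$
By (9), the weights within a block are affine in time up to $O(\beta^3)$, and the linear terms cancel between $\omega_g$ and $\bar\omega_g$. A block of total weight $\bar v$ started at time $t$ therefore adds
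$$\bar vk\mp\tfrac12m^2v'_t\,d+O(\beta^3) \tag{10}$$
to $x_t$, with the minus sign for the first block. If $\tau$ advances by $\bar v$ during the block, then $v_ty_g(\tau)$ changes by at most $C_1m\beta^2$, where $C_1$ does not depend on $m$. Fix $m$ so large that $\frac12m^2v'_t>C_1m\beta^2$ always holds.

Consider a position in a $g$-block. Let $i$ be its letter and $j$ the vector of counts of the preceding letters in the block. Associate with it the polynomial
$$\pi(\tau)=\big(j^T\nabla\Delta+H_i-H_g\big)(q(\tau)).$$
There are finitely many such polynomials, and the one for the first position is zero. Choose $\tau_0\in(0,\tau_1)$ at which none of the nonzero ones vanishes. Replace $q$ by $q(\tau_0)$, and shift $\tau$ accordingly.

Finally fix a small $\eta>0$. We require that $[0,2\eta]$ stay inside the shifted interval and contain no root of a nonzero $\pi$. Two more smallness conditions appear in phase 3 below. All constants are fixed before $T$ is taken large.

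*One epoch.* Suppose that, for some $g\in\{e,f\}$,
$$x_T=q+v_Ty_g(0)d+O(\beta^2). \tag{11}$$
Let $g'$ be the other member of $\{e,f\}$, and let $\lambda'$ be the scale of the next epoch, so that $\lambda'/\lambda=2+O(\beta)$. We aim at
$$x^\dagger=(\lambda'/\lambda)\,q+v_{T'}y_{g'}(0)d.$$
If $x_{T'}=x^\dagger+O(\beta^2)$, then (11) holds for the next epoch with $g'$ in place of $g$. The epoch has four phases.

1. Let $\tau$ be the weight used since time $T$, and play $g$-blocks until $\tau\ge\eta$. There are $O(1/\beta)$ blocks. So at each block boundary $x_t=q(\tau)+\sigma d+O(\beta^2)$, where $\sigma$ is $v_Ty_g(0)$ plus the accumulated coefficients of $d$ in (10). Play the first block if $\sigma\ge v_ty_g(\tau)$, and the second otherwise. By the choice of $m$, the difference $\sigma-v_ty_g(\tau)$ always moves toward zero, possibly crossing it, and it moves by $O(\beta^2)$. It therefore remains $O(\beta^2)$. Taylor's formula and (7) now give $F_s=v_t\pi(\tau)+O(\beta^2)$ at each position $s$ of the block. The step is expanding if $\pi$ is the zero polynomial, and neutral otherwise.

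2. Play $g$ until a further weight $\eta+O(\beta)$ has been used. The first step has $F=O(\beta^2)$, as at the start of a block, and is expanding. In the coordinate $g$, the function $\Delta$ is affine and $H_g$ is constant. After weight $u\geq c\beta$, we therefore have $F=u\,(\partial_g\Delta(q(\eta))+o(1))$. The remaining steps are neutral.

3. Reserve the last steps of the epoch, of total weight $\eta+O(\beta)$, for the letter $g'$. To end at $x^\dagger$, the intervening steps must add a vector $U=q-\eta(k+\mathbf 1_g+\mathbf 1_{g'})+O(\beta)$. It is positive for small $\eta$. Its sum equals the available weight, since $|x^\dagger|=|x_{T'}|$. Lemma 2 supplies $U$ to within $O(\beta^2)$, while keeping $x_t$ within $o(1)$ of the points
$$(1+s)q+\eta\big[(1-s)(k+\mathbf 1_g)-s\mathbf 1_{g'}\big],\qquad0\le s\le1.$$
At these points,
$$\Delta=(1+s)^{n-1}\eta\big[(1-s)\partial_g\Delta(q)-s\,\partial_{g'}\Delta(q)\big]+O(\eta^2).$$
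The two derivatives have opposite signs, so for small fixed $\eta$ this is bounded away from zero. All these steps are neutral.

4. Play the reserved letters $g'$, arriving at $x^\dagger+O(\beta^2)$. By homogeneity and the definition of $y_{g'}$, we have $\Delta(x_{T'})+v_{T'}H_{g'}(x_{T'})=O(\beta^2)$. When weight $u\ge c\beta$ remains, $F=-u\,(\partial_{g'}\Delta(2q)+o(1))$, as in phase 2. These steps are neutral.

The error in (11) is set afresh by Lemma 2 in each epoch, so it does not accumulate. To obtain (11) the first time, take any word of large length $T_0$. Choose $T$ so that $Z_T/Z_{T_0}$ is close to a constant large enough to make $x_{T_0}\le q/2$ coordinatewise, and apply Lemma 2. The finitely many factors $J_t$ with $t<T$ are nonzero by (A2).

*Conclusion.* Every block contains an expanding step, so a fixed fraction of each epoch is expanding. The other steps have $|J_t|\ge\frac12$. Epochs have length $o(T)$ and $2\rho>a$. Hence $\|M_t\|\ge|\det M_t|^{1/n}\ge(t!)^c$ for large $t$.

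The points $\theta_0$ for which $\|z_t\|\le t^{-2}\|M_t\|$ along our word lie in a slab of width $2t^{-2}$. By the Borel–Cantelli lemma on each ball, almost every $\theta_0$ lies in only finitely many of these slabs. The first $t$ letters of the word have probability at least $(\min_e\mu_e)^t$. Thus
$$E\|z_t\|^p\ge(\min_e\mu_e)^t\,t^{-2p}\,(t!)^{cp}$$
for large $t$, which gives (8) after halving $c$. $\square$

Adding $\psi_e^Tu$ to every reward has the same effect on the error as subtracting $u$ from $\theta_0$. By Fubini's theorem, (8) therefore also holds for any prescribed $\theta_0$, such as zero, and almost every reward vector.

## 4. A Sign Test and Random Features

For a set $S$ of $n$ transitions, let $\Phi_S$ and $\Psi_S$ have columns $\phi_e$ and $\psi_e$, $e\in S$. The Cauchy–Binet formula gives
$$\Delta(q)=\sum_Sc_S\,q^S,\qquad c_S=\det\Phi_S\det\Psi_S,\qquad q^S=\prod_{e\in S}q_e.$$
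It is known that reweighting can make the TD matrix singular (Kolter, 2011), and that the signs of such products govern invertibility under all positive weights (Müller et al., 2016). We show that they also govern the moments. We need one further assumption.

**(A3)** $\det\Psi_S\ne0$ whenever $\det\Phi_S\ne0$.

For given features, (A3) excludes only finitely many discounts, since $\det\Psi_S$ is a polynomial in $\gamma$ that equals $\det\Phi_S$ at zero.

**Theorem 3** (Sign test)**.** *Assume (A1) and (A3). Run NTD or Zap on independent transitions from a warm start $B_0=B(q_0)$, where $q_0\in(0,\infty)^{\mathcal E}$.*

*(i) If $c_S\ge0$ for all $S$, then the algorithm is stable for every $q_0$ and $\theta_0$.*

*(ii) If some $c_S<0$, and the features and $\gamma$ are rational, then the problem is resonant. Hence (8) holds for almost every $q_0$ and almost every $\theta_0$.*

*Proof.* (i) For positive $q$ we have $\Delta(q)>0$. Cramer's rule, the Cauchy–Binet formula and (A3) give
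$$B(q)^{-1}\sum_eq_e\phi_ey_e=\sum_{S:\,c_S>0}\frac{c_Sq^S}{\Delta(q)}\,\Psi_S^{-T}y_S\qquad(y\in\mathbb R^{\mathcal E}).$$
The right side is a convex combination, as for weighted least squares (Ben-Tal & Teboulle, 1990). Taking $y=\mathbf 1_e$ shows that $\|B(q)^{-1}\phi_e\|\le C/q_e$, uniformly in $q$.

Put $Y_t=q_0+W_t$. For both algorithms, $\|\alpha_tP_t^{-1}\phi_t\|\le Cw_t/Y_t(e_t)$. Hence
$$1+\|\theta_{t+1}\|\le\big(Y_{t+1}(e_t)/Y_t(e_t)\big)^C(1+\|\theta_t\|).$$
The factors telescope separately for each transition. So $\|\theta_t\|\le CZ_t^C$, and Lemma 1 applies.

(ii) We have $\Delta(\mu)>0$, while $\Delta(q)<0$ when $q$ is concentrated near a set $S$ with $c_S<0$. The polynomial $\Delta$ is homogeneous and has degree at most one in each variable. Its irreducible factors over $\mathbb Q$ are therefore homogeneous and involve disjoint sets of variables. Write $\Delta=\Delta_1\Delta_2$, where $\Delta_1$ is an irreducible factor that takes both signs at positive points. Let $\mathcal E_1$ be its set of variables.

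Join points of opposite signs by changing one coordinate at a time, perturbing them so that no corner is a zero. The sign changes along some coordinate $e$. Write $\Delta_1=q_eG_1+G_0$. Then $-G_0/G_1>0$ on a nonempty open set of positive values of the other variables.

At the zero $q_e=-G_0/G_1$, we have $\partial_e\Delta_1=G_1$ and $\partial_f\Delta_1=G_1\,\partial_f(G_0/G_1)$ for the other $f\in\mathcal E_1$. None of these functions vanishes identically. Indeed, $G_0$ and $G_1$ are coprime, so their ratio is independent of $q_f$ only if both are. Hence $\Delta_1$ has a positive rational zero at which all its partial derivatives are nonzero.

Normalize this zero to a probability vector $k$ supported on $\mathcal E_1$. Let $q$ equal $k$ on $\mathcal E_1$, and choose its other coordinates positive with $\Delta_2\ne0$. Then (7) holds. Finally, each $\det(B(q_0)+M)$ is a nonzero polynomial in $q_0$, so (A2) holds for almost every $q_0$. Theorem 2 now applies. $\square$

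The test involves only the features, the discount and the transition graph. Tabular features pass it, because each $S$ with $\det\Phi_S\neq0$ has $c_S=\det(I-\gamma\Pi)>0$ for a stochastic matrix $\Pi$.

For a problem that fails it, take two states with the familiar scalar features $1$ and $2$, and allow all four transitions. For rational $\gamma>\frac12$, the transition from the first state to the second has $c_S=1-2\gamma<0$. Start NTD from a generic $B_0>0$ and a generic $\theta_0$, with $a=1$. By Theorems 1 and 2, its mean-square error is $O(1/t)$ on a trajectory and at least $(t!)^c$ on independent transitions.

From dimension three on, resonance also occurs without any arithmetic assumption.

**Theorem 4** (An open set of resonant problems)**.** *Let $n\ge3$, and suppose that the cone $\{B(q):q\ge0\}$ contains in its interior a matrix of rank at most $n-3$. Then the problem is resonant.*

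*In particular, suppose that the transition graph has $\nu$ vertex-disjoint edges that are not loops, and that the features are independent standard Gaussian vectors. Then the problem is resonant with probability at least $1-(1-c)^{\lfloor\nu/(2n^2)\rfloor}$, where $c=c(n,\gamma)>0$.*

*Proof.* Applying one invertible map to all $\phi_e$ and another to all $\psi_e$ multiplies $\Delta$ by a nonzero constant. So we may take the interior matrix to be $B^\circ=0_m\oplus I_{n-m}$, with $m\ge3$.

The matrices $\phi_e\psi_e^T$ span $\mathbb R^{n\times n}$, so some combination of their leading $m\times m$ blocks is invertible. By the Cauchy–Binet formula, there are $e,f$ such that both pairs $(\phi_e,\phi_f)$ and $(\psi_e,\psi_f)$ are linearly independent in their first $m$ coordinates. Let $u_1,\dots,u_n$ be the standard basis. Further maps that fix $u_{m+1},\dots,u_n$ preserve $B^\circ$, and can be chosen to make $\phi_e=\psi_e=u_1$ and $\phi_f=\psi_f=u_2$.

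Every interior point of the cone equals $B(q)$ for some strictly positive $q$. For small $\epsilon>0$, choose such a $q$ with
$$B(q)=\epsilon\begin{pmatrix}0&0&1\\0&0&1\\1&-1&0\end{pmatrix}\oplus\epsilon I_{m-3}\oplus I_{n-m}.$$
Then $\Delta(q+x\mathbf 1_e+y\mathbf 1_f)=\epsilon^{m-1}(x-y)$. Thus (7) holds with $k=(\mathbf 1_e+\mathbf 1_f)/2$.

For Gaussian features, the pairs $(\phi_e,\psi_e)$ on disjoint edges are independent and have a positive density. With probability $c>0$, a given group of $2n^2$ of them lies close to the pairs $(\pm u_i,u_j)$. In that case the cone is all of $\mathbb R^{n\times n}$. There are $\lfloor\nu/(2n^2)\rfloor$ independent groups. $\square$

For example, consider a ring of $N\ge2n$ states on which the chain advances by one or two places, with Gaussian features and fixed $n\ge3$. Almost surely every cycle spans, so Theorem 1(ii) applies. With probability $1-O(e^{-cN})$, Theorem 2 applies as well.

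## 5. Preconditioning the Residual

We finally move the same matrix $B_t$ from the TD update to the residual, as in Yao and Liu (2008):
$$\theta_{t+1}=\theta_t+\alpha_tB_t^{-1}(b_t-B_t\theta_t),\qquad b_{t+1}=(1-\beta_t)b_t+\beta_tr_t\phi_t. \tag{12}$$
The effects of nearly singular steps are now added, whereas in (1) they are multiplied.

**Theorem 5** (Residual preconditioning)**.** *Assume (A1) and either sampling scheme. For every problem, almost every $B_0$ and every $0<p<1$, recursion (12) satisfies $E\|\theta_t-\theta^*\|^p\to0$.*

*Proof.* As a function of $X_{ji}$, the entry $(X^{-1})_{ij}$ is either zero or of the form $1/(X_{ji}-x)$. Therefore the integral of $\|(B_0+M)^{-1}\|^p$ over a cube of matrices $B_0$ is bounded uniformly in $M$.

The event $\Omega'_t=\{\|B(W_t)/Z_t-B\|>\epsilon_0/2\}$ does not depend on $B_0$. By (4), the integral of $E[\|B_t^{-1}\|^p;\Omega'_t]$ over the cube is at most $CZ_t^pe^{-ct^\rho}$, which is summable. Put $\zeta_t=B_t^{-1}b_t-\theta^*$. For almost every $B_0$, we conclude that $\sum_tE[\|\zeta_t\|^p;\Omega'_t]<\infty$.

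Now $z_t=z_0\prod_{s<t}(1-\alpha_s)+\sum_{s<t}\Lambda_{s,t}\zeta_s$. Split each $\zeta_s$ according to $\Omega'_s$. The parts on $\Omega'_s$ contribute at most $\sum_s\Lambda_{s,t}^pE[\|\zeta_s\|^p;\Omega'_s]$ to the $p$th moment, and this tends to zero by dominated convergence. The other parts are bounded and tend to zero in probability, by (4) and the same estimate for $b_t$. Their weighted sum therefore tends to zero in $L^1$. Taking a sequence $p\uparrow1$ gives one null set for all $p<1$. $\square$

The divergence in Theorem 2 is carried by rare paths, as Corollary 1 shows, and the safeguard used in its proof removes it. Two cases remain open. We have not determined the moments on independent transitions for irrational problems that fail the sign test without being resonant. Nor have we determined how far the cycle condition in Theorem 1(ii) can be weakened.
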